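# Learning an $n$-Bit Perceptron Takes $\frac12 n\log n$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precision needed to learn a perceptron in polynomial time is determined. A threshold function of $n$ variables with weights in $\{0,1\}$ is described by about $n$ bits. It can be learned, to any inverse polynomial error, by a halfspace described by $(\frac12+o(1))\,n\log n$ bits. It is shown that this is optimal unless RP = NP: for no $\gamma>0$ can these functions be learned by any class of at most $2^{(1/2-\gamma)n\log n}$ halfspaces, however that class is chosen or encoded. In particular, it is not enough to allow (a) integer weights of magnitude $n^{1/2-\gamma}$, (b) any $n^{1/2-\gamma}$ distinct weight values, or (c) any compression scheme that spends $(\frac12-\gamma)\log n$ bits per weight. The reduction uses lossless expanders and does not use the PCP theorem.

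Key Words and Phrases: Distribution-free learning, halfspaces, lossless expanders, NP-hardness, quantization

## 1. *Introduction*

A class of concepts may be hard to learn in its own representation and easy to learn in a larger one. Pitt and Valiant [15] gave a particularly simple instance. Threshold functions with zero–one weights cannot be learned unless RP = NP, yet linear programming learns them once arbitrary weights are allowed. This raises the question of how much larger the representation has to be. Would three weight values do, or floating-point numbers, or a codebook fitted to the data? The purpose of this paper is to answer the question for all representations of halfspaces at once.

Logarithms are to base 2. A *halfspace* is a set $\{\vec x\in\{0,1\}^n:\vec w\cdot\vec x\ge t\}$, where the weights $w_i$ and the threshold $t$ are real. It is a *Boolean threshold function* if every $w_i$ is 0 or 1. We refer to the $n$ coordinates as *features*. A learner may draw positive and negative examples of an unknown concept from arbitrary distributions $D^+$ and $D^-$.

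*Definition* 1.1 [15]. A class $F$ is *learnable by* a class of programs $G$ if some randomized algorithm, running in time polynomial in $n$ and $1/\epsilon$, does the following for every $f\in F$, all $D^+,D^-$, and every $\epsilon>0$. With probability at least $1-\epsilon$, it outputs a member of $G$ whose error is less than $\epsilon$ on each of $D^+$ and $D^-$. If this is required only for one specified value $\epsilon=\epsilon(n)$, we say that $F$ is learnable by $G$ *with error* $\epsilon(n)$.

*Definition* 1.2. A *halfspace class* is a set $G$ of programs, each computing a halfspace, such that membership in $G$ can be tested and the programs can be evaluated in polynomial time. It is a *$b(n)$-bit class* if, for all large $n$, its programs compute at most $2^{b(n)}$ distinct functions of $n$ variables.

Nothing else is assumed about $G$. For example, any polynomial-time procedure that expands strings of $b(n)$ bits into weights and a threshold defines a $b(n)$-bit class. This covers fixed-point and floating-point formats, shared scale factors, vector quantization, and entropy coding.

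The Boolean threshold functions themselves form an $(n+O(\log n))$-bit class. We prove the following two statements about learning them with error $n^{-3}$.

- They are learnable by a $(\frac12+o(1))\,n\log n$-bit halfspace class (Theorem 3.1).
- **Unless RP = NP, they are not learnable by any $(\frac12-\gamma)\,n\log n$-bit halfspace class, for any $\gamma>0$** (Theorem 5.1).

The first statement is a standard rounding argument, and the second is the main result. Together they say that efficient learning raises the cost of a weight from one bit to $\frac12\log n$ bits.

Section 2 describes related work, and Section 3 gives the upper bound. In Section 4 we turn a 3CNF formula into a linear system. The system has a zero–one solution if the formula is satisfiable. Otherwise, every nonnegative approximate solution has many nonzero entries. In Section 5 we take running sums of these entries, which forces a consistent halfspace to spread its weights over nearly $\sqrt n$ levels. After a random renaming of the features, any fixed halfspace is very unlikely to have the right levels in the right places. Section 6 lists open problems.

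## 2. *Previous Work*

Theorem 5.1 of [15] is the case of our lower bound in which $G$ consists of the Boolean threshold functions. The learnability of general halfspaces was shown in [5]. For the other main example of [15], disjunctions of a few monomials, hardness has been extended to larger hypothesis classes in [1] and [12].

For a single halfspace, it is hard to approximate the least number of errors [3] and the least number of nonzero weights [2]. Hardness of training deep networks with discrete weights is studied in [8]. We know of no published result that rules out learning Boolean threshold functions with $n^c$ weight values for any $c>0$, or that gives a superlinear bound valid for every encoding of the weights.

Hirahara [11] proved that finding a short program consistent with examples is NP-hard, with a gap of $n^{o(1)}$ in program length. His hypotheses are unrestricted, but his targets form a different class. The idea of using the random choices of a reduction to exclude all short descriptions is present in his work.

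Several ingredients of our proof have earlier sources.

- The polynomial-factor hardness of nearest codeword and closest vector in [14] (see also [9]) rests on showing that a sparse solution of a linear system on tables of values comes from genuine assignments. Section 4 follows that general plan by different means. We need equations over the reals with coefficients $0,\pm1$, tolerance to error, and tables barely larger than the sparsity.
- Consistent local distributions come from Sherali and Adams [17]. Rounding them by conditioning on a few variables is as in [4].
- Our hash functions are the expanders of Guruswami, Umans, and Vadhan [10], in the linear form observed by Cheraghchi [7].
- Charikar, Newman, and Nikolov [6] used Hadamard matrices to pass between Euclidean and maximum error in their $\sqrt n$ hardness result for discrepancy. We use the same device in Section 5.2.

## 3. *Weights of Size About $\sqrt n$ Suffice*

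The following is an application of randomized rounding [16], included for comparison.

THEOREM 3.1. *Boolean threshold functions can be learned to error $\epsilon$ by halfspaces with integer weights between $0$ and $L=\lceil\sqrt{2n\ln(16/\epsilon^2)}\,\rceil$. For $\epsilon=n^{-O(1)}$, these form a $(\frac12+o(1))\,n\log n$-bit class.*

PROOF. Draw polynomially many examples. By linear programming, find $\vec w\in[0,1]^n$ and $t$ such that $\vec w\cdot\vec x\ge t$ on the positive examples and $\vec w\cdot\vec x\le t-1$ on the negative ones. The target shows that this is feasible. Halfspaces have Vapnik–Chervonenkis dimension $n+1$. So by [5], with probability at least $1-\epsilon/2$, these inequalities fail on at most $\epsilon/2$ of $D^+$ and of $D^-$, respectively.

Round each $Lw_i$ independently to a neighboring integer $a_i$ with mean $Lw_i$. Call $\vec x$ bad if $|\vec a\cdot\vec x-L\vec w\cdot\vec x|\ge L/2$. By Hoeffding's inequality, a fixed $\vec x$ is bad with probability at most $2e^{-L^2/2n}\le\epsilon^2/8$. By Markov's inequality, with probability at least $1-\epsilon/2$ the bad vectors have measure less than $\epsilon/2$ under both distributions. Output $\vec a\cdot\vec x\ge\lceil L(t-\frac12)\rceil$. There are at most $(L+1)^n(nL+2)$ such functions. □

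## 4. *Sparse Fractional Labelings*

We begin with an auxiliary labeling problem.

*Instance.* A *network*: a set of nodes $u$ with disjoint finite label sets $\Sigma_u$, and a set of *links* $(u,v,\pi)$, where $u\ne v$ and $\pi:\Sigma_u\to\Sigma_v$.

*Question.* Is there a *solution*, that is, a choice of $\sigma_u\in\Sigma_u$ with $\pi(\sigma_u)=\sigma_v$ for every link?

Write $d$ for total variation distance, and $\pi\mu$ for the image of a distribution $\mu$ under a map $\pi$. A distribution is *$W$-sparse* if its support has at most $W$ elements. A *fractional labeling* assigns a distribution $\nu_u$ on $\Sigma_u$ to every node. It is $W$-sparse if every $\nu_u$ is. Its *defect* is the maximum of $d(\pi\nu_u,\nu_v)$ over all links.

THEOREM 4.1. *Fix an integer $s\ge2$. From a 3CNF formula $\phi$ one can compute in polynomial time a power of two $K\ge|\phi|$, and a network with at most $K$ nodes, at most $K$ links, and at most $K^{s+6}$ labels in all, with the following properties.*

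(i) *If $\phi$ is satisfiable, the network has a solution.*

(ii) *If the network has a $K^{s-1}$-sparse fractional labeling of defect at most $1/K$, then $\phi$ is satisfiable.*

What matters is that the number of labels exceeds the sparsity by a factor of only $K^7$, however large $s$ is. The proof occupies the rest of this section. From now on, constants implied by $O(\cdot)$ depend only on $s$.

### 4.1 LOSSLESS HASHING.

An indexed family $H$ of maps is *$(W,\eta)$-lossless* if $\mathbf E_{h\in H}|h(A)|\ge(1-\eta)|A|$ for every set $A$ of at most $W$ points.

LEMMA 4.2 [10, 7]. *Given $\ell$, $W\ge2$, and $0<\eta<1$, one can construct in time polynomial in $\ell$, $\log W$, and $1/\eta$ a $(W,\eta)$-lossless family of $q\le(2\ell\lceil\log W\rceil/\eta)^{s+1}$ linear maps from $\mathbb F_2^\ell$ to a space of at most $qW^{1+1/s}$ elements.*

PROOF. We use Theorem 3.3 of [10], which states the following. Let $E$ be irreducible of degree $\ell$ over $\mathbb F_q$. For each $y\in\mathbb F_q$, map a polynomial $f$ of degree less than $\ell$ to $(f_0(y),\dots,f_{m-1}(y))$, where $f_i=f^{\kappa^i}\bmod E$. Then for any set $A$ of at most $\kappa^m$ polynomials, the sizes of the $q$ images of $A$ sum to at least $(q-(\ell-1)(\kappa-1)m)|A|$.

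Let $r$ be the least power of two with $r\ge\ell\lceil\log W\rceil/\eta$. Take $\kappa=r^s$, $q=r^{s+1}$, and the least $m$ with $\kappa^m\ge W$. Then $\ell\kappa m\le\eta q$ and $q^m\le(\kappa W)^{1+1/s}=qW^{1+1/s}$. The maps are $\mathbb F_2$-linear because $\kappa$ is a power of two. We restrict them to $\mathbb F_2^\ell$. The polynomial $E$ is found by [18]. □

A tuple $h\in H^j$ is regarded as the map $z\mapsto(h_1(z),\dots,h_j(z))$.

LEMMA 4.3.

(a) *If $H$ is $(W,\eta)$-lossless and $\mu$ is $W$-sparse, there are decoders $D_h$, with values in the support of $\mu$, such that $\Pr_{h,\,z\sim\mu}[D_h(h(z))\ne z]\le\eta$.*

(b) *If $H$ is $(2W,\eta)$-lossless and $\mu,\mu'$ are $W$-sparse, then $d(\mu,\mu')\le\mathbf E_h\,d(h\mu,h\mu')+2\eta$.*

(c) *If $H$ is $(K+1,\eta)$-lossless, then $H^s$ and $H^{s+1}$ are $(K^s,4s\eta)$-lossless.*

PROOF. (a) Let $D_h$ return a most probable preimage, or an arbitrary point of the support if no preimage has positive probability. Put $A_t=\{z:\mu(z)>t\}$. The success probability is
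$$\mathbf E_h\int_0^1|h(A_t)|\,dt\ \ge\ (1-\eta)\int_0^1|A_t|\,dt=1-\eta.$$

(b) Use the decoders for $(\mu+\mu')/2$. Their failure probabilities under $\mu$ and $\mu'$ sum to at most $2\eta$ on average. Applying $D_h$ does not increase distance, so the triangle inequality gives the bound.

(c) Call $a'\ne a$ a *partner* of $a$ if $h(a')=h(a)$. We first show that for any nonempty set $A$, and random $a\in A$ and $h\in H$,
$$\Pr[\,a\text{ has more than }(|A|-1)/K\text{ partners in }A\,]\le4\eta. \tag{1}$$

Let $B$ be a random subset of $A$ of size $\min(|A|,K+1)$, and choose $a$ uniformly from $B$. At most $2(|B|-|h(B)|)$ elements of $B$ have a partner in $B$, so $a$ has one with probability at most $2\eta$. On the other hand, suppose $a$ and $h$ are as in the event of (1). Then $B$ contains a partner of $a$ with conditional probability at least $1-(1-1/K)^K\ge\frac12$. This proves (1).

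Now let $|A|\le K^s$. Given $h_1,\dots,h_j$ and their values at $a$, the point $a$ is uniform in the set $A_j$ of points of $A$ with those values. By (1), $|A_{j+1}|-1\le(|A_j|-1)/K$ except with probability $4\eta$. Hence $A_s=\{a\}$ except with probability $4s\eta$. This proves the assertion for $H^s$, and a further component cannot shrink an image. □

### 4.2 SPARSE LOCAL DISTRIBUTIONS YIELD AN ASSIGNMENT.

Let $N\ge|\phi|$ be a power of two, and regard $\phi$ as having $N$ variables and at most $N$ clauses. We may assume that $N$ exceeds any given constant. Put
$$\eta=N^{-4},\qquad K=N^C=2^b,\qquad W=K^{s-1},$$
where the integer $C=C(s)\ge4$ is chosen last. For large $N$ we have $sb\le N$, so the exponents in the bounds $N^{O(1)}$ below do not depend on $C$.

Let $H_0$ be a $(W,\eta)$-lossless family of $N^{O(1)}$ linear maps on $\mathbb F_2^N$, from Lemma 4.2. For large $C$, their values can be written as $2s$ blocks of $b$ bits.

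We define a constraint system on *registers*, each holding an element of $\mathbb F_2^b$. Two of these elements are identified with the bits 0 and 1. There is a register $a_i$ for each variable of $\phi$. For each dyadic interval $I\subseteq\{1,\dots,N\}$ and each $g\in H_0$, there is a list $Y_{I,g}$ of $2s$ registers. Its intended content is $g$ applied to the assignment with all bits outside $I$ set to zero. The constraints are as follows.

- The registers of each clause hold bits that satisfy it.
- Each $a_i$ is a bit, and $Y_{\{i\},g}=g(a_i\vec e_i)$, where $\vec e_i$ is the $i$th unit vector.
- If $I$ has halves $I'$ and $I''$, then $Y_{I,g}=Y_{I',g}+Y_{I'',g}$.

The equations are imposed block by block, so each constraint involves at most three registers. There are $N^{O(1)}$ registers and constraints. If $\phi$ is satisfiable, so is the system.

LEMMA 4.4. *Suppose that for every set $U$ of at most $10s$ registers we have a $W$-sparse distribution $\mu_U$ on assignments to $U$. Suppose also that*

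(a) *for $U'\subseteq U$, the marginal of $\mu_U$ on $U'$ is within $O(\eta)$ of $\mu_{U'}$, and*

(b) *a constraint whose set of registers is $U$ fails under $\mu_U$ with probability $O(\eta)$.*

*Then $\phi$ is satisfiable.*

PROOF. The probability of an event is computed in $\mu_U$, where $U$ is the set of registers that it mentions. By (a), computing it in a larger set changes it by $O(\eta)$. Thus union bounds hold up to $O(\eta)$, provided at most $10s$ registers are involved.

For each dyadic interval $I$ of length $2^j$ we construct a *key* $Z_I$, which is a list of at most $2s$ registers. We also construct a vector $A_I\in\mathbb F_2^N$ that is a function of the contents of $Z_I$ and vanishes outside $I$. They will satisfy
$$\Pr[Y_{I,g}\ne g(A_I)]\le\delta_j\quad(g\in H_0),\qquad \Pr[a_i\ne(A_I)_i]\le\delta_j\quad(i\in I). \tag{2}$$

For $I=\{i\}$, the key is $a_i$, and $A_I$ is $\vec e_i$ if $a_i=1$ and zero otherwise. Then (2) holds with $\delta_0=O(\eta)$.

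Suppose (2) holds for the halves $I'$ and $I''$ of $I$, and put $A=A_{I'}+A_{I''}$. For any $g$, consider the five lists $Z_{I'},Z_{I''},Y_{I',g},Y_{I'',g},Y_{I,g}$. Linearity of $g$ gives
$$\Pr[Y_{I,g}\ne g(A)]\le2\delta_j+O(\eta). \tag{3}$$

Under $\mu_{Z_{I'}\cup Z_{I''}}$, the vector $A$ takes at most $W$ values. By Lemma 4.3(a), there are $g^*\in H_0$ and a decoder $D$ with $\Pr[D(g^*(A))\ne A]\le\eta$. Set $Z_I=Y_{I,g^*}$ and $A_I=D(Z_I)$. By (3) for $g^*$,
$$\Pr[A_I\ne A]\le2\delta_j+O(\eta).$$
Combine this with (3) for an arbitrary $g$, and with the second part of (2) for the halves. We obtain (2) for $I$, with $\delta_{j+1}=4\delta_j+O(\eta)$. Each of these steps involves at most $10s$ registers.

For the whole interval $I$, the error in (2) is $O(N^2\eta)$. By (b), the vector $A_I$ violates any one clause with probability $O(N^2\eta)$. These events all depend on $Z_I$ alone, and their probabilities sum to $O(N^3\eta)<1$. So some value of $A_I$ satisfies $\phi$. □

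### 4.3 SHORTENING THE LABELS.

A set $U$ may have $K^{10s}$ assignments, which is too many to use as labels. We use hashes of the assignments instead.

PROOF OF THEOREM 4.1. Let $V$ be the vector space of assignments to all registers. Identify an assignment to $U$ with a vector that vanishes outside $U$. Write $c^r$ for the vector with value $c$ in register $r$ and zero elsewhere, and $U+r$ for $U\cup\{r\}$.

Let $H$ be a $(K+1,\eta)$-lossless family of $N^{O(1)}$ linear maps $V\to\Gamma$, with $|\Gamma|\le N^{O(1)}K^{1+1/s}$. For a tuple $h$ of length $s+1$, let $h'$ and $h''$ be its first $s$ and last $s$ components. The network has three kinds of nodes.

- A node $(U,h)$ for $|U|\le10s$ and $h\in H^{s+1}$. Its labels are the tuples $p\in\Gamma^{s+1}$.
- A node $(U,r,h)$ for $|U|<10s$, $r\notin U$, and $h\in H^s\cup H^{s+1}$. Its labels are the pairs $(p,c)$, where $p$ is a tuple over $\Gamma$ of the same length as $h$, and $c\in\mathbb F_2^b$.
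- A node for each constraint. Its labels are the assignments to the registers of the constraint that satisfy it.

When $U=\emptyset$, only $p=0$ is allowed. For each $h\in H^{s+1}$ there are the following links.

- From $(U,r,h)$ to $(U,h)$, by $(p,c)\mapsto p$.
- From $(U,r,h)$ to $(U+r,h)$, by $(p,c)\mapsto p+h(c^r)$.
- From $(U,r,h)$ to $(U,r,h')$ and to $(U,r,h'')$, by $(p,c)\mapsto(p',c)$ and $(p,c)\mapsto(p'',c)$.
- From a constraint with register set $U$ to $(U,h)$, by $z\mapsto h(z)$.

There are $N^{O(1)}$ nodes and links, and each node has at most $N^{O(1)}K^{s+4}$ labels. The size bounds follow for large $C$.

For (i), take a satisfying assignment of the registers. Use the hash of its restriction to $U$ for $p$, its value at $r$ for $c$, and its restrictions at the constraint nodes.

For (ii), let $\nu$ be a $W$-sparse fractional labeling of defect at most $1/K\le\eta$. Say that a $W$-sparse distribution $\mu$ on assignments to $U$ *explains* $U$ if
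$$\mathbf E_{h\in H^{s+1}}\,d(h\mu,\nu_{(U,h)})=O(\eta).$$
The implied constant may grow with $|U|$, which is at most $10s$. By Lemma 4.3(b) and (c), any two distributions that explain $U$ are within $O(\eta)$ of each other.

CLAIM 4.5. *Suppose $\mu$ explains $U$, where $|U|<10s$ and $r\notin U$. Then some distribution explains $U+r$ and has marginal on $U$ within $O(\eta)$ of $\mu$.*

PROOF OF CLAIM. Take decoders $D_f$ for $\mu$, indexed by $f\in H^s$. Let $\lambda_f$ be the distribution of $D_f(p)+c^r$ when $(p,c)$ is drawn from $\nu_{(U,r,f)}$. It is a $W$-sparse distribution on assignments to $U+r$.

Draw $h\in H^{s+1}$, and then draw $(p,c)$ from $\nu_{(U,r,h)}$. By the first kind of link, $(h,p)$ is distributed within $O(\eta)$ of $(h,h(z))$ with $z\sim\mu$. So, except with probability $O(\eta)$,
$$D_{h'}(p')=D_{h''}(p'')\qquad\text{and}\qquad h\big(D_{h'}(p')+c^r\big)=p+h(c^r).$$
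Moreover, the distribution of $D_{h'}(p')$ given $h$ is on average within $O(\eta)$ of $\mu$.

Given $h$, the second and third kinds of link show that $D_{h'}(p')+c^r$, $D_{h''}(p'')+c^r$, and $p+h(c^r)$ are distributed within $\eta$ of $\lambda_{h'}$, $\lambda_{h''}$, and $\nu_{(U+r,h)}$, respectively. Hence the three quantities
$$\mathbf E_h\,d(\lambda_{h'},\lambda_{h''}),\qquad \mathbf E_h\,d(h\lambda_{h'},\nu_{(U+r,h)}),\qquad \mathbf E_h\,d(\lambda_{h'}|_U,\mu) \tag{4}$$
are all $O(\eta)$.

Now draw $2s$ independent members of $H$, and pass from the first $s$ to the last $s$ by $s$ shifts. The first bound in (4) gives $\mathbf E\,d(\lambda_{f_1},\lambda_{f_2})=O(\eta)$ for independent $f_1,f_2\in H^s$. So there is a fixed $f$ with $\mathbf E_h\,d(\lambda_f,\lambda_{h'})=O(\eta)$. By the other two bounds in (4), $\lambda_f$ has the required properties. □

The point mass at zero explains $\emptyset$. By the claim and induction, we can choose a distribution $\mu_U$ explaining each $U$ of size at most $10s$.

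For every $r\notin U$, the distribution $\mu_{U+r}$ is within $O(\eta)$ of the one that the claim builds from $\mu_U$, since both explain $U+r$. Removing registers one at a time gives condition (a) of Lemma 4.4. The distribution that $\nu$ assigns to a constraint also explains its register set, and this gives condition (b). Therefore $\phi$ is satisfiable. □

## 5. *Small Classes of Halfspaces Do Not Suffice*

THEOREM 5.1. *Let $\gamma>0$, and let $G$ be any $(\frac12-\gamma)\,n\log n$-bit halfspace class. Unless* RP = NP, *Boolean threshold functions are not learnable by $G$, even with error $n^{-3}$.*

We may assume $\gamma<\frac12$. Fix $s$ so large that
$$\frac{s-15}{2s+27}\ge\frac12-\frac\gamma2. \tag{5}$$
Given $\phi$, take $K$ and the network from Theorem 4.1, with $K$ sufficiently large. Put
$$W=K^{s-1},\qquad M=K^{s+6},\qquad R=K^5M,\qquad \beta=\frac1{K^2M}.$$
We construct a system of inequalities, express it by examples, and then permute the features.

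### 5.1 INEQUALITIES WHOSE SOLUTIONS ARE SPREAD OUT.

Introduce an unknown $y_\sigma$ for every label. Add dummy unknowns so that the indices are exactly $1,\dots,M$. Impose $y_\sigma\ge0$ for all $\sigma$. For each node $u$, and for each link $(u,v,\pi)$ and label $\tau\in\Sigma_v$, impose respectively
$$\sum_{\sigma\in\Sigma_u}y_\sigma=1,\qquad \sum_{\sigma:\,\pi(\sigma)=\tau}y_\sigma=y_\tau.$$

Next form an array with $K^{21}$ rows of $K^{s-6}$ cells each, so that there are $K^9M$ cells in all. Fill each cell with an independent uniform element of $\{1,\dots,M\}$. Each cell has its own unknown. If a row has entries $\sigma_1,\sigma_2,\dots$ and unknowns $z_1,z_2,\dots$, impose
$$z_j-z_{j-1}=y_{\sigma_j},\qquad z_i\le z_j\quad(i<j),$$
where $z_0$ means 0. An equation counts as two inequalities. A *near-solution* is a real assignment that violates each inequality by at most $2/R$.

Cut the rows into *windows* of $K^8$ consecutive cells. There are $KM$ windows. Call the array *mixing* if, for every set $A$ of at least $W$ indices, at most $M$ windows contain no entry from $A$.

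LEMMA 5.2. *The array is mixing with probability $1-o(1)$. If $\phi$ is satisfiable, then with probability at least $1-1/K$ the inequalities have a zero–one solution.*

PROOF. A window misses a given $A$ with probability at most $(1-K^{-7})^{K^8}\le e^{-K}$. Take a union bound over $A$ and over sets of $M$ windows. The array fails to be mixing with probability at most $2^M2^{KM}e^{-KM}=o(1)$.

Now fix a solution of the network, and let $y$ be its indicator vector. It has at most $K$ ones. A given row has two cells whose entries satisfy $y_\sigma=1$ with probability at most $(K^{s-6}\cdot K/M)^2=K^{-22}$. So with probability at least $1-1/K$ no row does. In that case all the running sums $z_j$ are 0 or 1. □

LEMMA 5.3. *Suppose that $\phi$ is unsatisfiable and the array is mixing. For any near-solution, all but a $1/K$ fraction of the cells can be designated* good, *in such a way that each interval of length $\beta/2$ contains the values of at most $2K^{29}$ good cells.*

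PROOF. Let $A=\{\sigma:y_\sigma\ge\beta\}$. Since $y_\sigma\ge-2/R\ge-\beta$, setting $y_\sigma$ to zero outside $A$ changes $y$ by at most $M\beta=K^{-2}$ in $\ell_1$ norm. The values at each node then sum to $1+O(K^{-2})$. Normalizing them gives an $|A|$-sparse fractional labeling of defect $O(K^{-2}+M/R)<1/K$. By Theorem 4.1(ii), $|A|>W$.

Call a window good if it has an entry in $A$, and call its cells good. Since the array is mixing, all but a $1/K$ fraction of the cells are good.

Suppose that a good window lies strictly between cells $i<k$ of one row. Let $j$ be a cell of that window with $\sigma_j\in A$. Then
$$z_k-z_i=(z_k-z_j)+(z_j-z_{j-1})+(z_{j-1}-z_i)\ge\beta-6/R>\beta/2.$$
So an interval of length $\beta/2$ contains values from at most two good windows of each row. This makes at most $2K^8\cdot K^{21}$ good cells. □

### 5.2 FROM INEQUALITIES TO EXAMPLES.

Write $\xi_i$ for a general unknown, of which there are $(K^9+1)M$. For each $i$ and each $j\in\mathbb Z_R$, create two features $(i,j,+)$ and $(i,j,-)$. The $R$ features with the same $i$ and the same sign form a *group*. Add $T=2MR$ *unit* features, arranged in a cycle. The number of features is
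$$n=2(K^9+2)MR\le K^{2s+27}.$$

A zero–one solution $\xi$ defines an *intended* Boolean threshold function. It gives weight $\xi_i$ to $(i,j,+)$, weight $1-\xi_i$ to $(i,j,-)$, and weight 1 to each unit. Its threshold is $T$.

We identify an example with its set of features equal to 1. We write $w(S)$ for the total weight of a set $S$. Let $S$ be a set of nonunit features, and let $c$ be an integer with $0\le c<T$. We use two kinds of *test*.

- The test "$S\ge c$" consists of $T$ positive examples: $S$ together with each of the $T$ rotations of an interval of $T-c$ units.
- The test "$S\le c$" consists of $T$ negative examples: $S$ together with each of the $T$ rotations of an interval of $T-1-c$ units.

The intended function classifies these correctly whenever its weights satisfy the stated inequality. The sample $\mathcal S$ consists of the following tests.

1. The tests $\emptyset\ge0$ and $\emptyset\le0$.

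2. Two tests for each inequality of Section 5.1. Write the inequality as $\sum_{i\in P}\xi_i-\sum_{i\in Q}\xi_i\ge e$. Here $P$ and $Q$ are disjoint, $|P|+|Q|\le M$, $e\in\{-1,0,1\}$, and $e+|Q|\ge0$. Let $S$ contain the $+$ groups of $P$ and the $-$ groups of $Q$. Let $S'$ contain both groups of each $i\in Q$. Include $S\ge R(e+|Q|)$ and $S'\le R|Q|$.

3. Tests that compare copies. Divide the unknowns into $K^9+1$ batches of size $M$. For each batch $X$, identify $X\times\mathbb Z_R$ with a vector space over $\mathbb F_2$, which is possible because $MR$ is a power of two. For each $k\in\mathbb Z_R$, and each set $B$ of the form $\alpha^{-1}(1)$ with $\alpha$ affine (possibly constant), put
$$S=\{(i,j,+),\ (i,j+k,-):(i,j)\in B\}.$$
Include $S\ge|B|$ and $S\le|B|$.

The intended function of any zero–one solution passes all these tests. There are $O(nR)$ tests, and hence fewer than $n^3$ examples.

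LEMMA 5.4. *Suppose that $\phi$ is unsatisfiable and the array is mixing, and let $\vec w\cdot\vec x\ge t$ be consistent with $\mathcal S$. Then the mean weight of the units is positive. After scaling this mean to 1, all but $O(n/K)$ features can be designated* regular, *none of them a unit, in such a way that*

(a) *the weights of two regular features of one group differ by at most $\beta/4$, and*

(b) *each interval of length $\beta/4$ contains the weights of at most $2K^{14-s}n$ regular features.*

PROOF. Let $\bar u$ be the mean weight of the units. Averaging over the examples in the tests of type 1 gives $T\bar u\ge t>(T-1)\bar u$. So $\bar u>0$, and after scaling we have $T-1<t\le T$. Averaging over the examples of any other test now shows that
$$\text{the test }S\ge c\text{ forces }w(S)>c-1,\qquad\text{the test }S\le c\text{ forces }w(S)<c+1. \tag{6}$$

Write $w^\pm_{ij}$ for the weight of $(i,j,\pm)$, and let $v_i$ be the mean of $w^+_{ij}$ over $j$. For a pair of tests of type 2, (6) gives
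$$R\Big(\sum_{i\in P}v_i-\sum_{i\in Q}v_i\Big)=w(S)-w(S')>Re-2.$$
Thus $v$ is a near-solution, and Lemma 5.3 applies to it.

Fix a batch $X$ and a shift $k$, and put $\Delta_{ij}=w^+_{ij}+w^-_{i,j+k}-1$. By (6), the sum of $\Delta$ over each set $B$ has absolute value less than 1. Every character of the vector space is the difference of the indicators of two such sets. So its inner product with $\Delta$ is less than 2 in absolute value, and Parseval's identity gives $\sum_{i\in X,j}\Delta_{ij}^2<4$.

Write $\Delta_{ij}=(w^+_{ij}-v_i)+(w^-_{i,j+k}-(1-v_i))$, and average the last inequality over $k$. The cross terms vanish because $\sum_j(w^+_{ij}-v_i)=0$. Hence
$$\sum_{i\in X}\sum_j\Big[(w^+_{ij}-v_i)^2+(w^-_{ij}-(1-v_i))^2\Big]<4. \tag{7}$$

Call $v_i$ and $1-v_i$ the *centers* of the $+$ and $-$ groups of $i$. A feature is regular if it belongs to the unknown of a good cell and its weight is within $\beta/8$ of the center of its group.

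By (7), at most $256(K^9+1)/\beta^2=O(K^{13}M^2)=O(n/K)$ features are farther than $\beta/8$ from their centers. The units, the features of the $y_\sigma$, and the features of cells that are not good also number $O(n/K)$.

Part (a) is immediate. For (b), the regular features in question have centers in an interval of length $\beta/2$. By Lemma 5.3, they belong to at most $2K^{29}$ groups of each sign. Their number is therefore at most $4K^{29}R\le2K^{14-s}n$. □

### 5.3 PERMUTING THE FEATURES.

For a permutation $\rho$ of the $n$ features, let $\rho\mathcal S$ be the sample in which each feature $f$ is renamed $\rho(f)$.

LEMMA 5.5. *Suppose that $\phi$ is unsatisfiable and the array is mixing. For uniformly random $\rho$, any fixed halfspace is consistent with $\rho\mathcal S$ with probability at most $K^{-(s-15)n}$.*

PROOF. Fix weights $\vec w$ and a threshold for the halfspace. If it is consistent with $\rho\mathcal S$, then the weights $f\mapsto w_{\rho(f)}$ give a halfspace consistent with $\mathcal S$, and Lemma 5.4 applies. We count such permutations $\rho$ by describing them in three stages.

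First, specify the set of regular features. There are at most $2^n$ choices.

Second, specify the image of every irregular feature, and of the first regular feature in each group that has one. There are at most $n/R$ groups, so there are $n^{O(n/K)}$ choices. This is $2^{O(n)}$, since $n\le K^{2s+27}$. The images of the units are now known, and hence so is the scale. The set of images of the regular features is also known.

Third, specify the image of each remaining feature. It lies in this known set. By Lemma 5.4(a), its scaled weight lies in a known interval of length $\beta/2$. By Lemma 5.4(b), there are at most $4K^{14-s}n$ choices for it.

The number of permutations is thus at most $2^{O(n)}(K^{14-s}n)^n$. Dividing by $n!\ge(n/e)^n$ gives $(O(K^{14-s}))^n$, which is at most $K^{-(s-15)n}$ for large $K$. □

PROOF OF THEOREM 5.1. Suppose that a learning algorithm exists. Given $\phi$, choose the array and $\rho$ at random. Run the algorithm for its allotted time with $\epsilon=n^{-3}$, taking $D^+$ and $D^-$ uniform on the positive and negative examples of $\rho\mathcal S$. Accept if it outputs a member of $G$ that is consistent with the whole sample. All of this takes polynomial time.

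If $\phi$ is satisfiable, then by Lemma 5.2 a Boolean threshold function is consistent with $\rho\mathcal S$ with probability $1-o(1)$. Every example has probability greater than $\epsilon$, so a successful run makes no error on the sample. We therefore accept with probability $1-o(1)$.

If $\phi$ is unsatisfiable, the array is mixing with probability $1-o(1)$. In that case, by Lemma 5.5 and (5), each halfspace is consistent with probability at most $n^{-(1/2-\gamma/2)n}$. The programs of $G$ compute at most $n^{(1/2-\gamma)n}$ halfspaces on $n$ features. So we accept with probability at most $o(1)+n^{-\gamma n/2}$.

Hence NP $\subseteq$ BPP, which implies RP = NP [13]. □

### 5.4 PARTICULAR REPRESENTATIONS.

COROLLARY 5.6. *Let $\gamma>0$. Unless* RP = NP, *Boolean threshold functions are not learnable by any of the following:*

(a) *halfspaces with integer weights of magnitude at most $n^{1/2-\gamma}$;*

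(b) *halfspaces whose weights take at most $n^{1/2-\gamma}$ distinct rational values, chosen freely by the learner;*

(c) *halfspaces produced by a fixed polynomial-time decoder from strings of $\lfloor(\frac12-\gamma)\,n\log n\rfloor$ bits.*

PROOF. Parts (a) and (c) follow from Theorem 5.1 by counting. For (b), suppose that $\phi$ is unsatisfiable and the array is mixing. By Lemma 5.4, a consistent halfspace has at least $n/2$ regular features, and hence at least $K^{s-14}/4>n^{1/2-\gamma}$ distinct weights. The same reduction therefore applies. □

The result also holds for the other common form of the binary perceptron.

COROLLARY 5.7. *Theorem* 5.1 *holds, with error $n^{-4}$, for threshold functions with weights in $\{-1,+1\}$.*

PROOF. Each example of $\mathcal S$ has at most $4MR$ ones. Add a cycle of $4MR$ new features. Pad each example to exactly $4MR$ ones with an interval of new features, taking all its rotations. Give the new features intended weight 0. Since all examples now have the same number of ones, replacing each intended weight $c$ by $2c-1$ requires only a change of threshold.

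Conversely, given a consistent halfspace, subtract the mean weight of the new features from every weight and adjust the threshold. Averaging over the paddings shows that the weights of the old features then give a halfspace consistent with $\mathcal S$. In Lemma 5.5, count the $O(n/K)$ new features as irregular. Their images determine the amount subtracted, and the rest of the proof is unchanged. □

## 6. *Conclusion*

Pitt and Valiant showed that a learner may need a richer representation than its target has. For Boolean threshold functions learned by halfspaces, we have measured the enrichment that is needed. The target has one bit per weight, and an efficient learner must use $(\frac12+o(1))\log n$. No number format or compression method improves, in the leading term, on solving the linear program and rounding to an evenly spaced grid.

Several questions remain. Our lower bound uses inverse polynomial error; do $O(n)$ bits suffice when the error is a constant? The hypothesis is required to compute a halfspace; can an efficient learner save bits by using some other kind of function? Finally, can the counting argument of Section 5.3 give encoding-independent bounds for other problems that are solved by rounding a linear program?
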